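# Sharp Conditions for Uniqueness and Global Optimality in Constrained Least-Squares Fitting of Circles, Spheres, and Short Cylinders

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives conditions under which a constrained least-squares fit that satisfies the first-order optimality conditions is the unique global optimum. Let $F$ be its sum of squared distances from the input points, and let $\lambda$ be the same sum for the best-fitting line or plane. For inscribing circles and spheres, it is shown that $F<\lambda/4$ suffices for any finite input, and that $1/4$ is the best possible constant. For circumscribing circles and spheres no positive constant works, but a weighted sum of squares gives a test that is again sharp. For short, nearly perfect cylinders sampled on a regular grid, an asymptotically sharp threshold is found. With dense sampling it is $L^2=12R\Delta$, where $L$ is the length, $R$ is the radius, and $\Delta$ is the largest gap. Below this length the optimal axis can split in two.

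## 1. Introduction

A datum serves as a common reference only if everyone who processes the same measurements obtains the same answer. Constrained least-squares fitting, which standards committees have favored for establishing datums, minimizes a sum of squared distances while keeping the fitted surface outside the material. For circles, cylinders, and spheres this problem is not convex. A program may stop at a local minimum, and the global minimum need not be unique.

Shakarji and Srinivasan [1] proved that an optimal fit contacts at least two input points. That condition can reject a candidate, but cannot accept one. Their pinched circle also carries a warning. It consists of the points $(0,\pm1)$ and $(\pm(1+\Delta),0)$, and the second derivative that they compute for it, $4(1-\Delta)$, changes sign at $\Delta=1$.

This raises a question. How good must a constrained fit be before it can have no rival, and can any input lose uniqueness sooner than a pinched circle?

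For inscribing circles and spheres the answer is simple. A stationary fit has no rival if its root-mean-square (rms) gap is less than half the rms distance of the points from their best line or plane. No assumption is needed on the radius, the sampling, or the portion of the feature that is measured. The pinched circle, with its contact points repeated, shows that one half cannot be improved. Circumscribing spheres and short cylinders obey different laws, which are also derived here with their best constants.

Section 2 reviews earlier work. Section 3 sets up the problems and tabulates the results. Section 4 contains the proofs for circles and spheres, and Section 5 those for short cylinders. Section 6 gives a summary and lists what remains open.

## 2. Earlier Results on Uniqueness and Local Minima

The closest work is that of Shakarji and Srinivasan. They observed the stability of inscribing fits numerically [2], proved the two-contact condition [1], and developed algorithms and heuristics for circles and spheres [3]. The extremal examples below are built from their pinched circles and cylinders and their co-chordal families.

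For *unconstrained* circle fitting, Chernov and Lesort [4] produced several global minima by placing repeated points at a center of symmetry. Their symmetry argument is reused here. They also found experimentally that false local minima are rare when the noise is small. Nievergelt [5] studied existence and sensitivity, treating planes as limits of spheres, and Lemma 1 adapts that idea.

Devillers and Ramos [6] showed that the minimum-zone problem becomes easy for a class of almost round inputs. Testing a computed local minimum for global optimality is an established idea in computer vision [7]. For the constrained problems of [1], no such test or sharp uniqueness threshold appears to have been published.

## 3. Stationary Circles, Cylinders, and Spheres

Let $p_1,\dots,p_n$ be input points in $\mathbb R^d$, $d\ge2$, with repetitions allowed. The word 'sphere' includes circles. Consider a sphere $S$ with center $c$ and radius $r>0$, and put

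$$r_i=|p_i-c|,\qquad e_i=r_i-r,\qquad F(S)=\sum_i e_i^2 .$$

For a cylinder in $\mathbb R^3$, $r_i$ is the distance to the axis.

The fit is *inscribing* if all $e_i\ge0$, and *circumscribing* if all $e_i\le0$. A fit of the kind under discussion is called *feasible*. Following [1], the feasible minimizers of $F$ are designated CL₂IC and CL₂CC for circles, CL₂ISp and CL₂CSp for spheres, and CL₂ICy and CL₂CCy for cylinders.

A feasible fit with all $r_i>0$ is *stationary* if

$$\sum_i e_i\nabla e_i=\sum_i\mu_i\nabla e_i, \tag{1}$$

where the gradients are taken in the parameters of the fit. The multipliers $\mu_i$ vanish except at contact points. They are nonnegative for inscribing fits and nonpositive for circumscribing fits.

These are the Karush–Kuhn–Tucker conditions. They hold at a local minimum of a smooth problem whenever some direction relaxes all active constraints to first order [8]. A change of radius is such a direction, so every local minimum with all $r_i>0$ is stationary.

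For spheres, with $u_i=(p_i-c)/r_i$, Eq. (1) reads

$$\sum e_i=\sum\mu_i,\qquad \sum e_iu_i=\sum\mu_iu_i. \tag{2}$$

Finally, let $\lambda$ be the least sum of squared distances from the input points to a hyperplane. It is the smallest eigenvalue of $\sum(p_i-\bar p)(p_i-\bar p)^T$, where $\bar p$ is the centroid.

**Table 1.** Tests under which a stationary fit is the unique global optimum. No constant in the table can be improved.

| Designation | Input points | Test |
|---|---|---|
| CL₂IC, CL₂ISp | arbitrary | $4F<\lambda$ |
| CL₂CC, CL₂CSp | arbitrary | $\sum e_i^2\,r/r_i<\lambda$ |
| CL₂ICy, CL₂CCy* | regular grid, nominal radius $R$, heights of variance $s^2$ | $R\max_i\lvert e_i\rvert<s^2$, or $R\sqrt{3F/(2n)}<s^2$ |

\*Asymptotically as $s/R\to0$, with radial deviations of order $s^2/R$; see Theorem 3.

A cylinder with a prescribed axis direction, as in a secondary datum, projects to a circle. The first two rows apply to it exactly.

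## 4. Global Optimality Conditions for Circles and Spheres

The strategy is to compare two spheres through their radical hyperplane, one input point at a time. When the resulting inequalities are summed, stationarity disposes of the first-order term and the hyperplane brings in $\lambda$.

### 4.1 Existence and comparison of fits

**Lemma 1:** If some feasible sphere has $F<\lambda$, then an optimal sphere exists.

**Proof:** Take a minimizing sequence. If its centers are unbounded, pass to a subsequence with $|c|\to\infty$ and $c/|c|\to v$. Then $e_i-e_j\to-(p_i-p_j)\cdot v$. With $\bar e$ the mean of the $e_i$,

$$F\ge\sum(e_i-\bar e)^2\to\sum\big((p_i-\bar p)\cdot v\big)^2\ge\lambda,$$

which is impossible. So the centers, and hence the radii, are bounded. A limiting radius of zero would give $F\to\sum|p_i-c|^2\ge\lambda$. A subsequence therefore converges to an optimal sphere. ■

Now let $S'$ be a second sphere. Use primes for its quantities, and put $y=|c'-c|$. For a point $p\ne c$, write

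$$\rho=|p-c|,\quad \rho'=|p-c'|,\quad e=\rho-r,\quad e'=\rho'-r'.$$

Let $q=c+r(p-c)/\rho$ be the point of $S$ nearest to $p$. When $y>0$, define

$$X(p)=\frac{(|p-c|^2-r^2)-(|p-c'|^2-r'^2)}{2y}. \tag{3}$$

This is an affine function with unit gradient $v=(c'-c)/y$. It is the signed distance to the radical hyperplane of the two spheres.

**Lemma 2:** Let $S$ be stationary and let $S'$ be feasible. If $y=0$, then $F(S')-F(S)\ge n(r-r')^2$. If $y>0$, then

$$\sum X(p_i)^2\ge\lambda,\qquad \sum e_iX(q_i)\le0. \tag{4}$$

**Proof:** Feasibility gives $\mu_ie_i'\ge0$ for all $i$. If $y=0$, Eq. (2) gives

$$F(S')-F(S)=n(r-r')^2+2(r-r')\sum\mu_i,$$

and $(r-r')\mu_i=\mu_ie_i'\ge0$.

If $y>0$, the first inequality in Eq. (4) follows from the definition of $\lambda$. For the second, $X(q_i)$ is an affine function of $u_i$, and $q_i=p_i$ at contact points. So Eq. (2) gives

$$\sum e_iX(q_i)=\sum\mu_iX(p_i)=-\frac1{2y}\sum\mu_ie_i'(r_i'+r')\le0.\quad ■$$

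### 4.2 Inscribing circles and spheres

Put $\delta=y/(r+r')$. The next lemma is the source of the constant 4.

**Lemma 3a:** Suppose that $e,e'\ge0$. If $\delta\ge1$, then $X(p)^2\le e^2+e'^2$. If $0<\delta<1$, then

$$e'^2-e^2+4\delta(1-\delta^2)\,eX(q)\ \ge\ \delta^2\big(X(p)^2-4e^2\big). \tag{5}$$

**Proof:** Put $\tau=(\rho-\rho')/y\in[-1,1]$ and $V=(e-e')/(2\delta)$. The numerator in Eq. (3) equals $(e-e')(r+r')+(e+e')(\rho-\rho')$. Hence

$$X(p)=V+\tfrac12(e+e')\tau .$$

If $\delta\ge1$, this gives $|X(p)|\le\frac12|e-e'|+\frac12(e+e')=\max(e,e')$, which proves the first claim.

Let $\delta<1$ and put $h=\delta\tau$, so that $|h|<1$. Then

$$e'=e-2\delta V,\qquad X(p)=(1-h)V+\tau e. \tag{6}$$

Also $X(q)=X(p)-et$, where $t=v\cdot(p-c)/\rho$. Substituting $\rho'=\rho-y\tau$ in the law of cosines $\rho'^2=\rho^2-2\rho yt+y^2$ gives

$$t=\tau+\frac{y(1-\tau^2)}{2\rho}.$$

Because $e,e'\ge0$,

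$$2\rho=\rho+\rho'+y\tau\ge(r+r')(1+h).$$

It follows that

$$eX(q)\ge(1-h)eV-\frac{\delta(1-\tau^2)}{1+h}\,e^2. \tag{7}$$

Insert Eqs. (6) and (7) in Eq. (5), and use $(1-\delta^2)(1-\tau^2)=(1+h)^2-(\tau+\delta)^2$. The left side minus the right side is at least $\delta^2(AV^2-2BeV+Ce^2)$, where

$$A=(1+h)(3-h),\qquad B=\tau(3-h)+2\delta(1-h),$$

$$C=\frac{4(\tau+\delta)^2}{1+h}-4h-\tau^2 .$$

Here $A>0$, and

$$AC=\tau^2(3-h)^2+4h(1-h)(3-h)+4\delta^2(3-h).$$

Therefore

$$AC-B^2=4\delta^2\big[(3-h)-(1-h)^2\big]=4\delta^2(1+h)(2-h)>0.$$

The quadratic form is positive definite, and Eq. (5) follows. ■

**Theorem 1a:** Let $S$ be a stationary inscribing sphere. Every inscribing sphere $S'$ satisfies

$$F(S')-F(S)\ge\min(1,\delta^2)\,\big(\lambda-4F(S)\big). \tag{8}$$

If $4F(S)<\lambda$, then $S$ is the unique optimum. Moreover, if any inscribing sphere has $4F<\lambda$, then the optimum exists and is unique.

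**Proof:** For $0<\delta<1$, sum Eq. (5) over the input points and apply Eq. (4). For $\delta\ge1$, Lemma 3a gives $\lambda\le F(S)+F(S')$, so $F(S')-F(S)\ge\lambda-2F(S)\ge\lambda-4F(S)$. For $\delta=0$, Lemma 2 gives $F(S')>F(S)$ unless $S'=S$. This proves the first two statements.

For the last statement, Lemma 1 supplies an optimum. It is stationary because $r_i\ge r>0$, and it has $4F<\lambda$. ■

Thus there is no false local minimum and no saddle point below the level $\lambda/4$. The theorem also supplies explicit ranges for the global optimality asserted in the inscribing examples of [1]. These are $0<\Delta<1/2$ for the four-point circle and $0<\Delta<1/\sqrt8$ for the six-point sphere.

### 4.3 Circumscribing circles and spheres

Can the same argument be used from the other side? The lower bound on $\rho$ is now lost, because an input point may lie close to the center. Such points need a larger weight. Define

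$$G(S)=\sum_i\frac{r}{r_i}\,e_i^2 .$$

**Lemma 3b:** If $y>0$, $p\ne c$, and $e,e'\le0$, then

$$e'^2-e^2+\frac{2ry}{r'^2}\,eX(q)\ \ge\ \frac{y^2}{r'^2}\Big(X(p)^2-\frac r\rho\,e^2\Big). \tag{9}$$

**Proof:** Scale so that $r'=1$. Put $g=-e\in[0,r)$ and $g'=-e'\in[0,1]$, so that $\rho=r-g$. Define

$$W=g'+\tfrac12(g^2-g'^2),\qquad N=(1+r^2)g-2rW.$$

Eq. (3) gives $yX(p)=W-rg$ and $2yX(c)=1-r^2-y^2$. Since $X$ is affine, $X(q)=(rX(p)-gX(c))/\rho$.

Let $D$ be the left side of Eq. (9) minus the right side. On substitution the terms in $y^2$ cancel. Using $r/\rho=1+g/\rho$,

$$D=g'^2-g^2-(W-rg)^2+\frac{rg}{\rho}N=g'^2-W^2+\frac{g^2}{\rho}N.$$

Expansion shows that

$$N=\frac{(rg'-g)^2}{r}+\rho\Big[\Big(r+\frac1r\Big)g-2g'\Big].$$

Dropping the square leaves

$$D\ge(g-g')^2(g'+2g)+\frac{(r-1)^2}{r}g^3-\frac14(g^2-g'^2)^2 .$$

If $g\le3$, then $g+g'\le4$, so $(g+g')^2/4\le g'+2g$. The first term then covers the negative term. If $g>3$, then $r>3$ and $(r-1)^2/r>4r/9>g/4$. The second term then exceeds $g^4/4$ and covers the negative term. Hence $D\ge0$. ■

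**Theorem 1b:** Let $S$ be a stationary circumscribing sphere. Every circumscribing sphere $S'$ satisfies

$$F(S')-F(S)\ge\frac{y^2}{r'^2}\big(\lambda-G(S)\big). \tag{10}$$

If $G(S)<\lambda$, then $S$ is the unique optimum.

**Proof:** Sum Eq. (9) and apply Eq. (4). Concentric spheres are covered by Lemma 2. ■

### 4.4 Cases with more than one optimal sphere

Can either test be relaxed by a constant factor? The following examples show that it cannot, in any dimension $d\ge2$. Let $b_1,\dots,b_d$ be the coordinate unit vectors.

**Theorem 2a:** For every $\varepsilon>0$, some input has a stationary inscribing sphere with $4F<(1+\varepsilon)\lambda$ that is not optimal. This input has at least two optimal spheres.

**Proof:** Let $a>2$. Take $\pm ab_1$ once each, and take $\pm b_j$ for $j\ge2$ each $\lceil a^2\rceil$ times. Then $\lambda=2a^2$. The unit sphere is stationary by symmetry and has $F=2(a-1)^2$. So $4F/\lambda\to1$ as $a\to2$.

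The sphere with radius $a/2$ and center $xb_1$, where $x=\sqrt{a^2/4-1}$, passes through all $\pm b_j$ with $j\ge2$. Its two other gaps are $a/2\pm x>0$. It is therefore inscribing, with

$$F=a^2-2=2(a-1)^2-(a-2)^2 .$$

An optimum exists by Lemma 1. It is not centered at the origin, because the unit sphere is the best feasible sphere with that center. Its reflection in the origin is a second optimum. ■

**Theorem 2b:** For every $\theta\in(0,1)$ and $\varepsilon>0$, some input has a stationary circumscribing sphere with $G<(1+\varepsilon)\lambda$ and $F<(\theta+\varepsilon)\lambda$ that is not optimal. This input has at least two optimal spheres.

**Proof:** For small $\eta>0$, choose positive integers $k,l$ with

$$1+\eta<\frac{l(1-\theta)^2}{k\theta}<1+2\eta .$$

Take $\pm(1-\eta)b_1$ and $\pm b_j$ for $j\ge2$ each $k$ times, and take $\pm\theta b_2$ each $l$ times. Then $\lambda=2k(1-\eta)^2$. The unit sphere is stationary by symmetry, with

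$$F=2k\eta^2+2l(1-\theta)^2,\qquad G=\frac{2k\eta^2}{1-\eta}+\frac{2l(1-\theta)^2}{\theta}.$$

So $F/\lambda\to\theta$ and $G/\lambda\to1$ as $\eta\to0$.

For small $x$, the sphere with center $xb_1$ and radius $\sqrt{1+x^2}$ is circumscribing. Its objective differs from that of the unit sphere by

$$2\big[k(1+\eta)-l(1-\theta)^2/\theta\big]x^2+O(x^4),$$

which is negative for small $x\ne0$. Lemma 1 and reflection finish the proof as before. ■

Since $\theta$ can be arbitrarily small, no positive bound on $F/\lambda$ alone guarantees a unique circumscribing fit. The inscribing and circumscribing problems have the same minimum number of contacts, but they differ in this respect.

### 4.5 Consequences for form error and stability

Uniqueness can often be guaranteed before the constrained fit is computed. Let $w=\sqrt{\lambda/n}$.

**Corollary 1:** Suppose that $w>0$ and that the input lies between concentric spheres of radii $R-\Delta>0$ and $R$. The inscribing optimum exists and is unique if $\Delta<w/2$. The circumscribing optimum exists and is unique if $\Delta\le w/4$.

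**Proof:** Both bounding spheres have $F\le n\Delta^2$, so the first claim follows from Theorem 1a.

For the second, let $S'$ be the outer sphere and let $S$ be an optimum, which exists by Lemma 1. Both have $F\le\lambda/16$. If $y>0$, Eq. (3) gives $y|X(p_i)|\le r|e_i|+R|e_i'|$. Taking Euclidean norms over $i$ gives $y\le(r+R)/4$.

Since $S$ has a contact point, $r\le R+y$. Hence $y\le2R/3$ and $r\le5R/3$. Also $d\lambda\le\sum|p_i-\bar p|^2\le nR^2$, so $\Delta<0.18R$. Then $r_i\ge R-\Delta-y>0.15R$. So $S$ is stationary and $G(S)\le12F(S)<\lambda$. Theorem 1b applies. ■

For example, suppose a profile is sampled at an even number $n\ge4$ of equally spaced angles about the common center. Pairing opposite points gives $w\ge(R-\Delta)/\sqrt2$. The CL₂IC is then unique for form errors up to 35% of the inner radius.

The stability observed in [2] also receives a quantitative form.

**Corollary 2:** Let $S$ be stationary with a positive margin $M$, where $M=\lambda-4F(S)$ for inscribing fits and $M=\lambda-G(S)$ for circumscribing fits. Move each input point by at most $\varepsilon<r$. If $y$ is the distance from $c$ to the center of any new optimum, then

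$$\Big(\frac{y}{2r+y}\Big)^2\le\frac{8\varepsilon\sqrt{nF(S)}+16n\varepsilon^2}{M}.$$

**Proof:** At a fixed center, the best radius is the smallest or largest distance to an input point. With this choice, the motion changes each gap by at most $2\varepsilon$, and so changes $\sqrt F$ by at most $2\varepsilon\sqrt n$.

Let $S'$ have the new center and the best radius for the original points. Then $\sqrt{F(S')}\le\sqrt{F(S)}+4\varepsilon\sqrt n$ and $r'\le r+y$. Apply Eq. (8), whose proof also allows $r'=0$, or Eq. (10). ■

## 5. Global Optimality Conditions for Short Cylinders

Do the same tests work for a cylinder with a free axis? They do not. The vertices of a cube lie exactly on three different coordinate-aligned cylinders, although $\lambda>0$. This section shows that dense sampling does not rescue them either, because a short cylinder can reduce its gaps by tilting.

### 5.1 Grid data and the threshold

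Take $m\ge5$ equally spaced angles on each of $k\ge2$ equally spaced levels, with the same angles on every level. Let the heights $z_i$ have mean zero and variance $s^2$. For total length $L$, $s^2$ tends to $L^2/12$ as $k$ grows.

In this section $u_i=(\cos\varphi_i,\sin\varphi_i)$ denotes the nominal direction of the $i$th point. *Grid data with bound $K$* are the $n=mk$ points

$$p_i=\big((R+f_is^2/R)\,u_i,\ z_i\big),\qquad |f_i|\le K.$$

**Theorem 3:** For every $K>0$ and $\varepsilon\in(0,1)$ there is an $\eta>0$, independent of $m$ and $k$, with the following property. For grid data with bound $K$ and $s\le\eta R$, a stationary inscribing or circumscribing cylinder is the unique optimum of its kind if

$$R\max_i|e_i|\le(1-\varepsilon)s^2 \tag{11}$$

or

$$R\sqrt{\frac{3F}{2n}}\le(1-\varepsilon)s^2. \tag{12}$$

If any feasible cylinder satisfies Eq. (12), then the optimum exists and is unique.

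The comparison is with all feasible cylinders, whatever their axes and radii.

### 5.2 Proof of the threshold

Scale so that $R=1$, and write $z_i=s\zeta_i$. Then $|\zeta_i|\le\sqrt3$. Angle brackets denote averages over the grid, and the constants in $O(\cdot)$ depend only on $K$. Since $m\ge5$, the functions

$$1,\quad\cos\varphi,\quad\sin\varphi,\quad\cos2\varphi,\quad\sin2\varphi,\quad\zeta\cos\varphi,\quad\zeta\sin\varphi$$

are orthogonal on the grid. For a unit vector $a$, $\langle(a\cdot u)^2\rangle=1/2$ and $\langle(a\cdot u)^4\rangle=3/8$.

Let $\xi=(\alpha,\gamma,\beta)\in\mathbb R^2\times\mathbb R^2\times\mathbb R$ describe the cylinder of radius $1+s^2\beta$ whose axis passes through $(s^2\gamma,0)$ with direction $(s\alpha,1)$. The squared distance from $p_i$ to this axis is

$$|x_i|^2-\frac{s^2(\alpha\cdot x_i)^2}{1+s^2|\alpha|^2},\qquad x_i=u_i+s^2(f_iu_i-\gamma-\zeta_i\alpha).$$

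This expression is smooth in $s^2$ and the other variables, and equals 1 at $s=0$. Hence $e_i=s^2E_i(\xi)$, where

$$E_i(\xi)=f_i-\beta-\gamma\cdot u_i-\zeta_i\,\alpha\cdot u_i-\tfrac12(\alpha\cdot u_i)^2+O(s^2). \tag{13}$$

On a ball of parameters whose size depends only on $K$, the remainder and its first two derivatives in $\xi$ are $O(s^2)$. The next lemma shows that such a ball contains all competitors.

**Lemma 4:** For sufficiently small $s$, every cylinder with $F\le4ns^4$ has parameters $\xi=O(1)$.

**Proof:** Let the cylinder have radius $r$ and unit direction $v=(a,b)$, with $a\in\mathbb R^2$. Let $c=(c_0,c_3)$ be the point of its axis nearest the origin. The squared distance to the axis, minus $r^2$, is

$$Q(p)=|p|^2-(v\cdot p)^2-2c\cdot p+|c|^2-r^2 .$$

The nominal points $(u_i,z_i)$ have signed distances $d_i$ from the cylinder with $\langle d^2\rangle=O(s^4)$. At these points $Q=d_i(d_i+2r)$, so $\langle|Q|\rangle=O(s^2(1+r))$. At the same points,

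$$Q=\text{const}-(a\cdot u)^2-2bs\zeta\,a\cdot u-2c_0\cdot u-2c_3s\zeta+|a|^2s^2\zeta^2 .$$

Average this against the bounded functions $\cos2\varphi$, $\sin2\varphi$, $u$, and $\zeta$, using $\langle\zeta\rangle=\langle\zeta^3\rangle=0$. The result is

$$|a|^2+|c_0|+s|c_3|=O\big(s^2(1+r)\big).$$

In particular $|c|=O(s(1+r))$. Some $d_i$ is $O(s^2)$, so $r\le|c|+2$ for small $s$. These two bounds force $r=O(1)$.

The axis therefore has slope $a/b=O(s)$, and it meets the plane $z=0$ at $c_0-c_3a/b=O(s^2)$. So $\alpha$ and $\gamma$ are bounded. All $r_i$ are then $1+O(s^2)$, and the bound on $F$ makes $\beta$ bounded too. ■

**Proof of Theorem 3:** Either hypothesis gives $F\le ns^4$. Let $\xi$ be the stationary cylinder, and let $\xi'$ be a feasible cylinder with $F(\xi')\le F(\xi)$. Lemma 4 applies to both. Put

$$(\hat\alpha,\hat\gamma,\hat\beta)=\hat\xi=\xi'-\xi,\qquad h_i=E_i(\xi')-E_i(\xi),\qquad \nu_i=E_i(\xi)-\mu_i/s^2 .$$

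Below, $E$ means $E(\xi)$. Eq. (1) says that $\langle\nu\nabla E\rangle=0$. Its $\beta$-component gives $\langle\nu\rangle=0$. Since the $\mu_i$ have one sign, $\langle|\nu|\rangle\le2\langle|E|\rangle\le2$.

Feasibility gives $\mu_ih_i\ge0$. Therefore

$$\frac{F(\xi')-F(\xi)}{ns^4}=\langle h^2\rangle+2\langle Eh\rangle\ge\langle h^2\rangle+2\big\langle\nu\,(h-\nabla E\cdot\hat\xi)\big\rangle .$$

By Eq. (13), the last term is $-\langle\nu(\hat\alpha\cdot u)^2\rangle+O(s^2|\hat\xi|^2)$.

For an inscribing fit $\nu_i\le E_i$, so

$$\langle\nu(\hat\alpha\cdot u)^2\rangle\le\langle|E|(\hat\alpha\cdot u)^2\rangle .$$

For a circumscribing fit $-\nu_i\le|E_i|$. Let $\hat\alpha^\perp$ be $\hat\alpha$ turned through a right angle. Then $\langle\nu\rangle=0$ gives

$$\langle\nu(\hat\alpha\cdot u)^2\rangle=-\langle\nu(\hat\alpha^\perp\cdot u)^2\rangle\le\langle|E|(\hat\alpha^\perp\cdot u)^2\rangle .$$

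In both cases the right side is at most $\frac12\max|E_i|\,|\hat\alpha|^2$. By the Cauchy–Schwarz inequality, it is also at most $\sqrt{3\langle E^2\rangle/8}\;|\hat\alpha|^2$. So either hypothesis bounds it by $\frac12(1-\varepsilon)|\hat\alpha|^2$.

Next put $T=\hat\beta+\frac14(|\alpha'|^2-|\alpha|^2)$. Eq. (13) and orthogonality give

$$\langle h^2\rangle\ge T^2+\tfrac12|\hat\gamma|^2+\tfrac12|\hat\alpha|^2-O(s^2|\hat\xi|^2).$$

Combining these estimates,

$$0\ge T^2+\tfrac12|\hat\gamma|^2+\tfrac{\varepsilon}{2}|\hat\alpha|^2-O(s^2|\hat\xi|^2).$$

Since $|\hat\beta|\le|T|+O(|\hat\alpha|)$, the first three terms are at least a positive multiple of $|\hat\xi|^2$, with the multiple depending only on $K$ and $\varepsilon$. For small $s$ this forces $\xi'=\xi$.

Finally, if some feasible cylinder satisfies Eq. (12), Lemma 4 and compactness give an optimum. It is stationary and also satisfies Eq. (12), so it is unique. ■

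### 5.3 Cases with more than one optimal axis

**Theorem 4:** Fix $\varepsilon\in(0,1/2]$, either kind of fit, and either of Eqs. (11) and (12). Let $m\ge8$ be divisible by 4 and let $k\ge3$ be odd. For all sufficiently small $s/R$, there are grid data with bound 2 for which:

- the nominal cylinder is stationary and satisfies the chosen condition with $1+\varepsilon$ in place of $1-\varepsilon$;
- the nominal cylinder is not optimal, and there are at least two optimal axes.

**Proof:** Let $R=1$ and let the nominal grid contain the points $(0,\pm1,0)$. Put $g_i=0$ at these two points. Elsewhere put

$$g_i=1+\varepsilon\ \text{ for Eq. (11)},\qquad g_i=\tfrac43\big(1+\tfrac\varepsilon2\big)\cos^2\varphi_i+\tfrac\varepsilon4\ \text{ for Eq. (12)}.$$

Take $f_i=g_i$ for the inscribing problem and $f_i=-g_i$ for the circumscribing problem. The relaxed condition holds, and $\langle g\cos^2\varphi\rangle>1/2$. The nominal cylinder has exactly two contacts and is stationary by symmetry.

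In the inscribing case, tilt the axis by $\alpha=(t,0)$ and keep the radius 1. In the circumscribing case, use $\alpha=(0,t)$ and the radius $(1+s^2t^2)^{-1/2}$. Both motions preserve the two contacts exactly, so they are feasible for small $t$. By symmetry $F$ is even in $t$. By Eq. (13), the coefficient of $t^2$ in $F/(ns^4)$ is in both cases

$$\tfrac12-\langle g\cos^2\varphi\rangle+O(s^2)<0 .$$

So the nominal cylinder, which is the best feasible cylinder about the $z$-axis, is not optimal.

By Lemma 4 an optimum exists, and its axis is nearly parallel to the $z$-axis. A half-turn about the $z$-axis preserves the data and takes this axis to a different optimal axis. ■

The first inscribing example is the pinched cylinder of [1], made short and sampled more finely. With many levels, Eq. (11) has the threshold $L^2=12R\Delta$, where $\Delta=\max|e_i|$. For $R=50$ mm and $\Delta=0.01$ mm, this asymptotic formula gives $L\approx2.4$ mm.

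## 6. Summary and Concluding Remarks

This paper added sufficient conditions to the necessary conditions of [1]. For arbitrary input points, a stationary inscribing circle or sphere is the unique optimum when $4F<\lambda$, and a stationary circumscribing one when $G<\lambda$. Both constants are sharp. Once stationarity has been checked, each test needs only one pass through the data and one eigenvalue of a $d\times d$ matrix. A local solver or heuristic can therefore return a certificate of global optimality whenever its answer passes the test.

For short cylinders sampled on a grid, uniqueness is governed by the size of the gaps relative to $L^2/R$. It can fail when the form error is an arbitrarily small fraction of both the radius and the length.

The tests are sufficient but not necessary, so a fit that fails one may still be optimal. The constants in Corollary 1 are not claimed to be the best. Theorem 3 is asymptotic, and its constant $\eta$ has not been computed. A sharp test for cylinders of any length with arbitrary sampling remains open.
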